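\documentclass{article}
\usepackage[margin=1in,letterpaper]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\mI}{\mathcal{I}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\Diag}{\mathrm{Diag}}
\newcommand{\zz}{^{\mathrm{T}}}
\newcommand{\ff}{_{\mathrm{F}}}
\newcommand{\Ld}{L^\dagger}

\begin{document}
\title{On Short Proofs for the Discretized Kohn-Sham Density Functional Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\footnotesize
\textbf{Abstract.}
We give short proofs of the two main results of Liu, Wen, Wang, Ulbrich and Yuan on the discretized Kohn-Sham (KS) model with $p$ occupied states. For the Dirac exchange functional with coefficient $\gamma$, every local minimizer of the total energy is shown to span the $p$ lowest eigenvectors of its Hamiltonian, provided that the gap above the $p$th eigenvalue exceeds $\max\{\|\Ld\|_2-\gamma/3,0\}$, where $L$ is the discretized Laplacian. This contains their theorems on local and on global minimizers, removes the factors $2$ and $p$ from their gap conditions, and allows the charge density to vanish. The proof inserts a rotation of one orbital into a quadratic upper bound and needs no optimality conditions. For exchange correlation functionals with bounded second derivatives, we then obtain global and local convergence of the self-consistent field (SCF) iteration with simple mixing, under their conditions on the step size and on the gap or the Fermi-Dirac parameter, with one misprint in the local rate corrected. Both follow from a single inequality for the map from potentials to densities, which is never differentiated.
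}

\section{Introduction}\label{sec:intro}

After discretization, $p$ occupied orbitals are described by a matrix $X\in\R^{n\times p}$, $1\le p<n$, with charge density $\rho(X):=\diag(XX\zz)$. Here $\diag(A)$ is the vector of diagonal entries of $A$, and $\Diag(v)$ will denote the diagonal matrix built from a vector $v$. Let $L$ and $V_{ion}$ be symmetric matrices representing the Laplacian and the ionic potential, let $\Ld$ be the pseudo-inverse of $L$, and let $E_{xc}$ be the exchange correlation energy, written $e\zz\epsilon_{xc}$ in \cite{LWWUY}. The total energy is
\begin{equation}\label{eq:E}
E(X):=\tfrac12\tr\bigl(X\zz(\tfrac12L+V_{ion})X\bigr)+\tfrac12\Phi(\rho(X)),
\qquad \Phi(\rho):=\tfrac12\rho\zz\Ld\rho+E_{xc}(\rho),
\end{equation}
and the KS minimization problem is
\begin{equation}\label{eq:min}
\min_{X\in\R^{n\times p}}\ E(X)\quad\mathrm{s.t.}\quad X\zz X=I.
\end{equation}
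With the potential $\cV(\rho):=\nabla\Phi(\rho)$, define the Hamiltonians
\[
H_V:=\tfrac12L+V_{ion}+\Diag(V)\quad(V\in\R^n),\qquad H(X):=H_{\cV(\rho(X))}.
\]
The KS equation reads
\begin{equation}\label{eq:KS}
H(X)X=X\Lambda,\qquad X\zz X=I,
\end{equation}
where $\Lambda$ is diagonal and carries the $p$ \emph{smallest} eigenvalues of $H(X)$. The eigenvalues of a symmetric matrix are ordered as $\lambda_1\le\dots\le\lambda_n$, and $\lambda_{p+1}-\lambda_p$ is called its \emph{gap}.

Liu, Wen, Wang, Ulbrich and Yuan \cite{LWWUY} proved two main results on this model, and we treat both. The first is their equivalence theorem: for the Dirac exchange functional, a minimizer of \eqref{eq:min} solves \eqref{eq:KS} when the gap is large. Local minimizers (Theorem 2.6 there) are handled by second-order optimality conditions for a problem restricted to the support of the density. Global minimizers (Theorem 2.8) need a separate energy comparison and a polynomial inequality. Exchanging one occupied orbital for an unoccupied one is the classical argument in Hartree-Fock theory \cite{BLLS}, and it was recently applied to global minimizers of a concave quadratic function on the Grassmannian \cite[Theorem 2]{ACFLN}. The closest recent work is by Manganello \cite[Theorem B]{Manganello}. In a much more general continuous setting, he bounds the failure of the aufbau principle at ground states, also without a factor $p$. He derives the Euler-Lagrange equations and then computes the second variation along a rotation of two orbitals, a device going back to Thouless \cite{Thouless}.

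The second result is the convergence of the SCF iteration with simple mixing (Theorems 4.3, 4.5 and 4.11 of \cite{LWWUY}), which improved on \cite{YGM,LWWY}. Its proof computes the Jacobian of the fixed point map from the theory of spectral operators, and locates the eigenvalues of a product of two symmetric matrices. The later local analyses \cite{UJR,CKL,BLL} also linearize the spectral projector. The iteration without mixing is studied in \cite{CZBL} through the Davis-Kahan theorem.

Our proofs are simpler in three respects. (i) One quadratic upper bound, evaluated along one rotation, gives both the eigenvector equation and the ordering of the eigenvalues. There are no multipliers and no second variation, and local minimizers, global minimizers and vanishing densities are covered at once. (ii) One inequality for the density map replaces the Jacobian formulas, with and without Fermi-Dirac smoothing. For bounded second derivatives of $E_{xc}$ and under the conditions of \cite{LWWUY}, global convergence is then immediate from the contraction principle. (iii) Local convergence, under the conditions and on the whole step size interval of \cite{LWWUY}, follows from the same inequality and the Cauchy-Schwarz inequality. The local rate printed in \cite{LWWUY} contains a misprint, and we prove the corrected rate (Remark \ref{rmk:rate}). Besides calculus and the spectral theorem, we use only Banach's fixed point theorem and Weyl's inequality $|\lambda_k(A)-\lambda_k(B)|\le\|A-B\|_2$ for symmetric $A,B$. The gap conditions remain restrictive. We do not discuss the density lower bounds or the approximate Newton methods of \cite{LWWUY}.

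Section \ref{sec:equiv} proves the equivalence theorem. Section \ref{sec:map} contains the inequality for the density map, which is applied to global and local convergence in section \ref{sec:conv}. These two sections do not depend on section \ref{sec:equiv}.

\section{Minimizers of the KS Total Energy and the KS Equation}\label{sec:equiv}

In this section $E_{xc}$ is the Dirac exchange functional, and we set
\begin{equation}\label{eq:dirac}
E_{xc}(\rho)=-\frac34\gamma\sum_{i=1}^n\rho_i^{4/3},\qquad
\kappa:=\max\Bigl\{\|\Ld\|_2-\frac{\gamma}{3},\,0\Bigr\}.
\end{equation}
Any $\gamma\ge0$ is allowed. The value used in \cite{LWWUY} is $2(3/\pi)^{1/3}$.

\subsection{An Upper Bound for the Total Energy}

\begin{lemma}\label{lm:upper}
Suppose that $X\zz X=Y\zz Y=I$, and let $D:=YY\zz-XX\zz$. Then
\[
2E(Y)-2E(X)\le\tr(H(X)D)+\frac{\kappa}{2}\|D\|\ff^2 .
\]
\end{lemma}
\begin{proof}
On $(0,1]^n$ we have $\nabla^2\Phi(\rho)=\Ld-\frac\gamma3\Diag(\rho^{-2/3})\preceq\kappa I$. Hence
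\[
\Phi(\sigma)-\Phi(\rho)\le\cV(\rho)\zz(\sigma-\rho)+\frac\kappa2\|\sigma-\rho\|_2^2
\]
for $\rho,\sigma\in(0,1]^n$. Since $\Phi$ and $\cV$ are continuous, this extends to $[0,1]^n$, which contains $\rho=\rho(X)$ and $\sigma=\rho(Y)$. For this pair $\sigma-\rho=\diag(D)$. Add $\tr((\frac12L+V_{ion})D)$ to both sides and use $\|\diag(D)\|_2\le\|D\|\ff$.
\end{proof}

\subsection{Local and Global Minimizers}

\begin{theorem}\label{thm:equiv}
Let $X^*$ be a local minimizer, for instance a global one, of \eqref{eq:min} with \eqref{eq:dirac}. Suppose that the gap $\delta$ of $H(X^*)$ satisfies $\delta>\kappa$. Then the columns of $X^*$ span the invariant subspace of the $p$ smallest eigenvalues of $H(X^*)$. Thus $X^*$ solves \eqref{eq:KS} after an orthogonal change of its columns that diagonalizes $(X^*)\zz H(X^*)X^*$.
\end{theorem}
\begin{proof}
Write $H=H(X^*)$ and let $\cS$ be the range of $X^*$. Take unit vectors $x=X^*a\in\cS$ and $u\perp\cS$, and replace the orbital $x$ by $y:=x\cos t+u\sin t$. That is, let $Y:=X^*+(y-x)a\zz$. Then $Y\zz Y=I$, and
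\[
D=yy\zz-xx\zz,\qquad \|D\|\ff^2=2-2(x\zz y)^2=2\sin^2t .
\]
For small $|t|$, local minimality and Lemma \ref{lm:upper} give
\[
0\le y\zz Hy-x\zz Hx+\kappa\sin^2t
=2u\zz Hx\,\sin t\cos t+(u\zz Hu-x\zz Hx+\kappa)\sin^2t .
\]
Since $t$ may have either sign, this forces
\begin{equation}\label{eq:two}
u\zz Hx=0\qquad\mbox{and}\qquad x\zz Hx-u\zz Hu\le\kappa .
\end{equation}
By the first relation, $\cS$ is invariant under $H$. So there is an orthonormal basis $q_1,\dots,q_n$ with $Hq_i=\lambda_iq_i$, of which $p$ members span $\cS$. If these are not $q_1,\dots,q_p$, we can take $u=q_i$ and $x=q_j$ for some $i\le p<j$. The second relation then yields $\delta\le\lambda_j-\lambda_i\le\kappa$, a contradiction.
\end{proof}

Theorem 2.8 of \cite{LWWUY} assumes a gap $\delta>0$ with $\delta>p(\|\Ld\|_2-\gamma/3)$, and Theorem 2.6 assumes $\delta>0$ with $\delta>2(\|\Ld\|_2-\gamma/3)$. Either hypothesis implies $\delta>\kappa$. Hence Theorem \ref{thm:equiv} contains the former result. The latter is stated for a principal submatrix of $H(X^*)$, and it follows as well.

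\begin{corollary}
In the setting of Theorem \ref{thm:equiv}, let $H=H(X^*)$ and $\mI:=\{i\mid\rho_i(X^*)\ne0\}$, and suppose that $\Lambda^*:=(X^*)\zz HX^*$ is diagonal. Then $H_{\mI\mI}X^*_{\mI}=X^*_{\mI}\Lambda^*$ and $(X^*_{\mI})\zz X^*_{\mI}=I$, and $\Lambda^*$ carries the $p$ smallest eigenvalues of $H_{\mI\mI}$.
\end{corollary}
\begin{proof}
The rows of $X^*$ outside $\mI$ vanish, so both equations follow from \eqref{eq:KS}. A vector orthogonal to the columns of $X^*_{\mI}$, padded with zeros, is orthogonal to those of $X^*$. Its Rayleigh quotient is therefore at least $\lambda_{p+1}(H)$, which exceeds every diagonal entry of $\Lambda^*$.
\end{proof}

\begin{remark}
For local minimizers and $\gamma=0$, the constant $\kappa$ cannot be lowered. Take $n=2$, $p=1$, $V_{ion}=0$ and $L=\left(\begin{smallmatrix}1+\delta&\delta\\ \delta&1+\delta\end{smallmatrix}\right)$ with $0<\delta<1$, so that $\kappa=1$. For $X=(\cos\varphi,\sin\varphi)\zz$ and $s=\sin2\varphi$, we have $2E(X)=\mathrm{const}+\delta s/2-s^2/4$, which is decreasing in $s$ near $s=1$. Hence $X^*=(1,1)\zz/\sqrt2$ is a local minimizer. The matrix $H(X^*)$ is $L/2$ plus a multiple of $I$. Its gap is $\delta$, and $X^*$ belongs to its larger eigenvalue.
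\end{remark}

\section{Analysis of the Density Map}\label{sec:map}

\subsection{The Fixed Point Formulation}

For $V\in\R^n$, let $\delta(V)\ge0$ be the gap of $H_V$, and let $q_1,\dots,q_n$ be orthonormal eigenvectors for its eigenvalues $\lambda_1,\dots,\lambda_n$. Define
\begin{equation}\label{eq:F}
F(V):=\diag\Bigl(\sum_{i=1}^nf_iq_iq_i\zz\Bigr),
\end{equation}
with one of the two choices of occupation numbers considered in \cite{LWWUY}.
\begin{itemize}
\item $F=F_\phi$: here $f_i=1$ for $i\le p$ and $f_i=0$ for $i>p$. If $\delta(V)=0$, any choice of the $q_i$ is allowed.
\item $F=F_{f_\mu}$: here $f_i=1/(1+e^{\beta(\lambda_i-\mu)})$, where $\beta>0$ is fixed and $\mu=\mu(V)$ is determined by $\sum_if_i=p$.
\end{itemize}
We consider the equation
\begin{equation}\label{eq:fix}
V=\cV(F(V)).
\end{equation}
For $F=F_\phi$, a solution $V$ yields the solution $X=[q_1,\dots,q_p]$ of \eqref{eq:KS}. For $F=F_{f_\mu}$, it is the Fermi-Dirac version of the KS equation.

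\subsection{A Monotonicity Inequality}

The following lemma says that $-F$ is cocoercive. For $F_\phi$ it can also be obtained by adding two copies of a known gap inequality for spectral projectors; see \cite{CLB} and the curvature lemma of \cite{VCLR}. We use instead the classical expansion in two eigenbases \cite[Chapter VII]{Bhatia}, which handles both maps together.

\begin{lemma}\label{lm:coco}
Let $V,W\in\R^n$. Put $d=\frac12(\delta(V)+\delta(W))$ if $F=F_\phi$, and $d=4/\beta$ if $F=F_{f_\mu}$. Then
\begin{equation}\label{eq:coco}
d\,\|F(V)-F(W)\|_2^2\le(W-V)\zz(F(V)-F(W)).
\end{equation}
\end{lemma}
\begin{proof}
For $F_\phi$, let $\mu(V)$ denote the midpoint of $\lambda_p$ and $\lambda_{p+1}$. In both cases write
\[
A:=H_V-\mu(V)I=\sum_ia_iq_iq_i\zz,\qquad B:=H_W-\mu(W)I=\sum_jb_ju_ju_j\zz,
\]
and let $P=\sum_if_iq_iq_i\zz$ and $Q=\sum_jg_ju_ju_j\zz$ be the matrices in \eqref{eq:F} for $V$ and $W$. For all $i,j$,
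\begin{equation}\label{eq:scalar}
d\,(f_i-g_j)^2\le(b_j-a_i)(f_i-g_j).
\end{equation}
Indeed, for $F_\phi$, if $f_i=1$ and $g_j=0$, then $a_i\le-\delta(V)/2$ and $b_j\ge\delta(W)/2$. The opposite case is symmetric, and $f_i=g_j$ is trivial. For $F_{f_\mu}$, \eqref{eq:scalar} holds because the derivative of $1/(1+e^{\beta t})$ lies in $[-\beta/4,0]$.

Now $q_i\zz(P-Q)u_j=(f_i-g_j)q_i\zz u_j$ and $q_i\zz(B-A)u_j=(b_j-a_i)q_i\zz u_j$. Multiplying \eqref{eq:scalar} by $(q_i\zz u_j)^2$ and summing over $i,j$ gives
\[
d\,\|P-Q\|\ff^2\le\tr\bigl((B-A)(P-Q)\bigr)=(W-V)\zz\diag(P-Q),
\]
where the multiples of $I$ drop out since $\tr P=\tr Q=p$. Finally, $F(V)-F(W)=\diag(P-Q)$ has norm at most $\|P-Q\|\ff$.
\end{proof}

Note that the lemma accounts for the dependence of $\mu$ on $V$, whereas the Jacobian in \cite[Lemma 3.3]{LWWUY} treats $\mu$ as fixed.

\section{Convergence of the SCF Iteration with Simple Mixing}\label{sec:conv}

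The simple mixing scheme with step size $\alpha>0$ is
\begin{equation}\label{eq:mix}
V^{i+1}=T(V^i),\qquad T(V):=(1-\alpha)V+\alpha\,\cV(F(V)).
\end{equation}
The fixed points of $T$ are the solutions of \eqref{eq:fix}. In place of \eqref{eq:dirac}, we now make the assumption used in \cite[section 4]{LWWUY}.

\begin{assumption}\label{as:xc}
The functional $E_{xc}$ is twice differentiable, and $\|\nabla^2E_{xc}(\rho)\|_2\le\theta$ for all $\rho\in\R^n$.
\end{assumption}

The derivative $J(\rho)=\Ld+\nabla^2E_{xc}(\rho)$ of $\cV$ is then symmetric, and its norm is at most
\[
K:=\|\Ld\|_2+\theta .
\]
In particular, $\cV$ is Lipschitz continuous with constant $K$.

\subsection{Global Convergence}

\begin{theorem}\label{thm:global}
Let Assumption \ref{as:xc} hold. If $F=F_\phi$, suppose that $\delta(V)\ge d$ for all $V\in\R^n$. If $F=F_{f_\mu}$, let $d=4/\beta$. Suppose that
\[
d>K\qquad\mbox{and}\qquad 0<\alpha<\frac{2d}{d+K}.
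\]
Then \eqref{eq:fix} has exactly one solution, and \eqref{eq:mix} converges to it from every $V^0$, with linear rate at most $|1-\alpha|+\alpha K/d<1$.
\end{theorem}
\begin{proof}
By \eqref{eq:coco} and the Cauchy-Schwarz inequality, $F$ has Lipschitz constant $1/d$. Hence $T$ has Lipschitz constant $|1-\alpha|+\alpha K/d$. This number is less than $1$ by the conditions on $d$ and $\alpha$, so Banach's fixed point theorem applies.
\end{proof}

The two cases are Theorems 4.3 and 4.5 of \cite{LWWUY}, whose constants $b_1$ and $b_2$ equal $1-K/d$.

\begin{remark}
For $F_\phi$, the uniform gap is not needed if a solution $V^*$ satisfies $\delta(V^*)>2K$. Indeed, \eqref{eq:coco} holds with $W=V^*$ and $d=\delta(V^*)/2$ for every $V$. The same estimate gives convergence to $V^*$ from every $V^0$, with the step sizes and the rate corresponding to this $d$.
\end{remark}

\subsection{Local Convergence}

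Here we also use the sign information in \eqref{eq:coco}. The substitution in the proof is the standard reflection of a cocoercive map \cite[Chapter 4]{BC}, known in control theory as a loop transformation \cite{Zames}.

\begin{theorem}\label{thm:local}
Let Assumption \ref{as:xc} hold and let $V^*$ solve \eqref{eq:fix}. If $F=F_\phi$, suppose that $\delta(V^*)\ge d$. If $F=F_{f_\mu}$, let $d=4/\beta$. Put $J:=J(F(V^*))$ and $\lambda^*_{\min}:=\min\{0,\lambda_{\min}(J)\}$, and suppose that
\[
d>-\lambda^*_{\min}\qquad\mbox{and}\qquad 0<\alpha<\frac{2d}{d+K}.
\]
Then, for each such $\alpha$ and every $V^0$ in a neighborhood of $V^*$, the scheme \eqref{eq:mix} converges to $V^*$ with R-linear rate at most
\begin{equation}\label{eq:rate}
\tau:=\max\Bigl\{1-\alpha\,\frac{d+\lambda^*_{\min}}{d},\ \ \alpha\,\frac{d+K}{d}-1\Bigr\}<1 .
\end{equation}
\end{theorem}
\begin{proof}
Let $v:=V-V^*$ with $\|v\|_2<d$, and let $r:=F(V)-F(V^*)$. By Lemma \ref{lm:coco}, together with Weyl's inequality in the case of $F_\phi$, we have $(d-\|v\|_2)\|r\|_2^2\le-v\zz r$. Equivalently,
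\[
w:=v+2(d-\|v\|_2)\,r\qquad\mbox{satisfies}\qquad\|w\|_2\le\|v\|_2 .
\]
Thus $r=(w-v)/(2d)+o(\|v\|_2)$, and differentiability of $\cV$ at $F(V^*)$ gives
\begin{equation}\label{eq:z}
T(V)-V^*=z+o(\|v\|_2),\qquad z:=(1-\alpha)v+\frac{\alpha}{2d}J(w-v).
\end{equation}

Use coordinates in an orthonormal eigenbasis of $J$, with eigenvalues $\eta_j$. Then $z_j=a_jv_j+b_jw_j$, where $b_j=\alpha\eta_j/(2d)$ and $a_j=1-\alpha-b_j$. Since $0$ and $\eta_j$ both lie in $[\lambda^*_{\min},K]$,
\[
|a_j|+|b_j|=\max\bigl\{|1-\alpha|,\ |1-\alpha-\alpha\eta_j/d|\bigr\}\le\tau .
\]
Fix $s\in(\tau,1)$, set $c_j:=s-|a_j|>|b_j|$, and define the norm $\|v\|_{(s)}^2:=\sum_jv_j^2/c_j$. The Cauchy-Schwarz inequality gives $z_j^2\le s(|a_j|v_j^2+c_jw_j^2)$. Dividing by $c_j$, summing, and using $\|w\|_2\le\|v\|_2$, we find
\[
\|z\|_{(s)}^2\le s\sum_j\Bigl(\frac{|a_j|}{c_j}+1\Bigr)v_j^2=s^2\|v\|_{(s)}^2 .
\]
By \eqref{eq:z}, $\|T(V)-V^*\|_{(s)}\le(s+o(1))\|V-V^*\|_{(s)}$ as $V\to V^*$. Hence the iterates converge to $V^*$ from every point of a small ball in this norm. Along a convergent sequence of iterates the estimate applies for every $s\in(\tau,1)$, so $\limsup_i\|V^i-V^*\|_2^{1/i}\le\tau$.
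\end{proof}

\begin{remark}\label{rmk:rate}
The two cases are Theorem 4.11 and Corollary 4.14 of \cite{LWWUY}, where in the latter $V^*$ must be read as a solution of the smoothed equation. The second entry of \eqref{eq:rate} is printed there with denominator $2d$. This is a misprint: the eigenvalue bounds in the proof of Theorem 4.11 give \eqref{eq:rate}, and the printed bound is false in general. For example, if $\lambda^*_{\min}=0$, $d>K$ and $1<\alpha<2d/(d+K)$, both printed entries are negative. Yet starting from $V^0=V^*+t(1,\dots,1)\zz$ with $t\neq0$ gives $V^i-V^*=(1-\alpha)^i(V^0-V^*)$, so the rate is $\alpha-1>0$.
\end{remark}

\section{Conclusion}

The equivalence theorem of \cite{LWWUY} reduces to Lemma \ref{lm:upper} and the rotation of a single orbital, and it holds under a gap condition independent of $p$. The convergence theorems for simple mixing reduce to Lemma \ref{lm:coco}. Table \ref{tab} compares the hypotheses.

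\begin{table}[ht]
\caption{Conditions on the gap $\delta>0$. The first two rows use \eqref{eq:dirac}. The last two use Assumption \ref{as:xc} and $0<\alpha<2d/(d+K)$, where $d=4/\beta$ for $F_{f_\mu}$ and $d=\delta$ for $F_\phi$ (a uniform gap in the global case).}\label{tab}
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
\bf property & \bf condition in \cite{LWWUY} & \bf condition here & \bf proved in\\
\hline
a global minimizer solves \eqref{eq:KS} & $\delta>p(\|\Ld\|_2-\gamma/3)$ & $\delta>\|\Ld\|_2-\gamma/3$ & Theorem \ref{thm:equiv}\\
\hline
a local minimizer solves \eqref{eq:KS} & $\delta>2(\|\Ld\|_2-\gamma/3)$, all $\rho_i>0$ & $\delta>\|\Ld\|_2-\gamma/3$ & Theorem \ref{thm:equiv}\\
\hline
global convergence of \eqref{eq:mix} & $d>K$ & the same & Theorem \ref{thm:global}\\
\hline
local convergence of \eqref{eq:mix} & $d>-\lambda^*_{\min}$ & the same & Theorem \ref{thm:local}\\
\hline
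\end{tabular}
\end{center}
\end{table}

\end{document}
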